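# LIMIT LAWS AND LOCAL MINIMAX RATE OF THE MINIMUM $\mathcal K$-DIVERGENCE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sorek and Todros showed that their minimum $\mathcal K$-divergence estimator (M$\mathcal K$DE) is asymptotically normal, under regularity conditions, when the kernel bandwidth $h$ is fixed. In this paper we describe its asymptotic law for deterministic bandwidths with $N^2h^p\to\infty$, where $N$ is the sample size and $p$ the dimension. We assume a smooth model, a well-separated best fitting parameter, and integrability of kernel-weighted derivatives of the log-likelihood. The score itself may have infinite mean. The error behaves as a Gaussian vector plus an independent average over $N(N-1)/2$ independent pairs. This gives a necessary and sufficient condition for the known theorem, and stable limits in examples where it fails. For bounded bandwidths and polynomially growing scores, under further conditions on the kernel and the data distribution, we find the local minimax rate for the best fitting parameter and show that the M$\mathcal K$DE attains it.

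***Index Terms—*** Divergences, minimax estimation, robust statistics, $U$-statistics.

## 1. INTRODUCTION

An unbounded score makes maximum likelihood vulnerable to outliers. A common remedy is to minimize another discrepancy, such as the Hellinger distance [1] or the density power divergence [2], often at the price of multivariate numerical integration. The M$\mathcal K$DE [3], [4] instead weights the log-likelihood by Parzen's density estimator, and has proved convenient for Gaussian mixture models (GMMs) [5].

The main performance result in [3, Th. 3] states that, for fixed $h$, the M$\mathcal K$DE is asymptotically normal at rate $N^{-1/2}$ around the minimizer of the divergence. It does not say how heavy the contamination may be, what happens when $h$ varies with $N$, or whether another estimator can do better when that rate is lost.

These questions concern $U$-statistics [6]. For a fixed kernel with square-integrable projection, a condition of order $4/3$ is known to suffice for normality [7]. Gaussian and infinitely divisible limits for triangular schemes were obtained in [8], stable limits in [9], and joint Gaussian and Poisson limits on the Poisson space in [10]. The range $N^2h^p\to\infty$ is familiar from small bandwidth asymptotics [11]. The closest result for estimators is [12, Th. 1], a Gaussian approximation for convex pairwise objectives whose score envelope has a fourth moment. The M$\mathcal K$DE objective is in general not convex, and heavy-tailed contamination violates that moment condition. Lower bounds for quadratic functionals go back to [13], and instance-wise bounds for the collision norm of a discrete distribution appear in [14].

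**Main contribution:** Under conditions (A1)–(A3) of Section 3, Theorem 1 reduces the law of the M$\mathcal K$DE to that of a sum of independent vectors. It requires neither a finite variance of the pair terms nor regularly varying tails, and it covers Gaussian, non-Gaussian and mixed limits at once. Corollary 1 gives the exact condition for the conclusion of [3, Th. 3]. Corollary 2 extends normality to varying bandwidths, for a bounded density and two moments. Under the additional condition (A4), Theorem 2 gives the local minimax rate at each underlying distribution and shows that the M$\mathcal K$DE attains it. We illustrate the results on the GMM of [3] with Student contamination.

The conditions of [3] are listed in a supplement that we have not examined. Ours are therefore stated in full, and no result of [3]–[5] is used. Proofs are given in the Appendix.

## 2. THE MINIMUM $\mathcal K$-DIVERGENCE ESTIMATOR

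Let $X,Y,X_1,\dots,X_N$ be independent with distribution $G$ and density $g$ on $\mathbb R^p$. The model densities are $f(\cdot;\theta)$, $\theta\in\Theta\subset\mathbb R^m$, and $\nabla$ acts on $\theta$. As in [3], $K$ is a symmetric, strictly positive, bounded and continuous density, and $K_h(x)=h^{-p}K(x/h)$. Define

$$\mu_h\triangleq \mathbb EK_h(X-Y),\qquad k(x,y)\triangleq K_h(x-y)/\mu_h,\qquad \psi(x)\triangleq\mathbb Ek(x,Y),$$

$$f_h(\cdot;\theta)\triangleq K_h*f(\cdot;\theta),\qquad u(\theta)\triangleq\mathbb Ef_h(X;\theta).$$

Fix any $\theta^\circ\in\Theta$ and put $\ell(x;\theta)\triangleq\log\{f(x;\theta)/f(x;\theta^\circ)\}$. The best fitting parameter $\theta_h^*=\theta_h^*(G)$ maximizes

$$J_h(\theta)\triangleq\mathbb E[\psi(X)\ell(X;\theta)]-\log u(\theta).\tag{1}$$

Whenever the $\mathcal K$-divergence is finite, it equals a constant minus $J_h$.

Let $M\triangleq N(N-1)/2$, $U_N[A]\triangleq M^{-1}\sum_{i<j}A(X_i,X_j)$, and let $P_N$ denote the sample mean. The M$\mathcal K$DE $\hat\theta_h$ is a measurable maximizer over $\Theta$ of

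$$\hat J_h(\theta)\triangleq\frac{U_N[k(x,y)\{\ell(x;\theta)+\ell(y;\theta)\}/2]}{U_N[k]}-\log P_Nf_h(\cdot;\theta),\tag{2}$$

which is [3, Eq. (3)] up to a term free of $\theta$.

With all functions evaluated at $\theta_h^*$, set

$$\mathbf c\triangleq\nabla\log f-\nabla\log u,\qquad \mathbf z\triangleq(\nabla f_h-f_h\nabla\log u)/u,$$

$$\boldsymbol\xi(x,y)\triangleq\tfrac12k(x,y)\{\mathbf c(x)+\mathbf c(y)\},\qquad \mathbf v(x)\triangleq2\mathbb E\boldsymbol\xi(x,Y)-\mathbf z(x).\tag{3}$$

We call $\boldsymbol\xi$ the *pair score*. Omitted arguments under an expectation are $X$ or $(X,Y)$. With $\mathbf C_h\triangleq\nabla^2J_h(\theta_h^*)$ and $\mathbf D_h\triangleq\mathbb E\mathbf v\mathbf v^T$, the conclusion of [3, Th. 3] reads

$$\sqrt N(\hat\theta_h-\theta_h^*)\xrightarrow{d}\mathcal N(0,\mathbf C_h^{-1}\mathbf D_h\mathbf C_h^{-1}).\tag{4}$$

## 3. ASYMPTOTIC PERFORMANCE ANALYSIS

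In this section, we state our conditions and give the general limit theorem with two consequences.

### 3.1. Regularity conditions

The bandwidth $h=h_N$ is deterministic and lies in a set $I\subseteq(0,\infty)$. Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on $N$ or on $h\in I$. Define

$$b\triangleq1+\sup_\Theta(\|\nabla\log f\|+\|\nabla^2\log f\|),\qquad s_h\triangleq1+\|\nabla\log f(\cdot;\theta_h^*)\|,$$

$$(\mathcal A_h\phi)(x)\triangleq\mathbb E[k(x,Y)\{\phi(x)+\phi(Y)\}].$$

**(A1)** $\Theta$ is compact and convex, and $f(x;\cdot)$ is positive and twice continuously differentiable near $\Theta$. The function $\sup_\Theta(f+\|\nabla f\|+\|\nabla^2f\|)$ is Lebesgue integrable, and is also bounded if $\inf I=0$.

**(A2)** For some $\kappa>0$ and all $h\in I$, $\theta_h^*$ is at distance at least $\kappa$ from $\partial\Theta$, and $J_h(\theta_h^*)-J_h(\theta)\ge\kappa\|\theta-\theta_h^*\|^2$ on $\Theta$.

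**(A3)** The families $\{\mathcal A_hb\}_{h\in I}$ and $\{(\mathcal A_hs_h)^2\}_{h\in I}$ are uniformly $G$-integrable.

For a single bandwidth, (A2) asks for a unique interior maximizer with nonsingular Hessian. In that case (A3) follows from the classical conditions $\mathbb Eb<\infty$ and $\mathbb Es_h^2<\infty$. Section 5 shows that it can also hold when $\mathbb Es_h=\infty$.

### 3.2. The limit theorem

Let $\mathbf Z\sim\mathcal N(0,\mathbf D_h)$, and let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_M$ be copies of $\boldsymbol\xi(X,Y)$, all mutually independent. Put

$$\mathbf S_N\triangleq\frac{\mathbf Z}{\sqrt N}+\frac1M\sum_{j=1}^M\boldsymbol\xi_j.\tag{5}$$

We write $A_N\simeq B_N$ if the Lévy–Prokhorov distance between the two laws tends to zero.

**Theorem 1** (Asymptotic law)**.** *Assume (A1)–(A3) and $N^2h^p\to\infty$. Then $\hat\theta_h-\theta_h^*\to0$ in probability. For every positive sequence $r_N=O(\sqrt N)$, the sequence $r_N(\hat\theta_h-\theta_h^*)$ is tight if and only if $r_N\mathbf S_N$ is tight, and in that case*

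$$r_N(\hat\theta_h-\theta_h^*)\simeq-r_N\mathbf C_h^{-1}\mathbf S_N.\tag{6}$$

**Corollary 1** (Exact condition for normality)**.** *Let $h$ be fixed and assume (A1)–(A3). Then (4) holds if and only if*

$$t^{4/3}\,\mathbb P(\|\boldsymbol\xi\|>t)\to0\quad\text{as }t\to\infty.\tag{7}$$

*If (7) fails, $\sqrt N(\hat\theta_h-\theta_h^*)$ converges to no Gaussian law. It is tight if and only if the left side of (7) is bounded.*

**Corollary 2** (Varying bandwidth)**.** *Assume (A1) and (A2), that $g$ is bounded, and that $\mathbb Eb^2<\infty$. Let $N^2h^p\to\infty$, $r_N=\min(\sqrt N,Nh^{p/2})$ and*

$$\mathbf R_N\triangleq\mathbf C_h^{-1}\big(N^{-1}\mathbf D_h+M^{-1}\mathbb E\boldsymbol\xi\boldsymbol\xi^T\big)\mathbf C_h^{-1}.\tag{8}$$

*Then $r_N^2\mathbf R_N$ is bounded and $r_N(\hat\theta_h-\theta_h^*)\simeq\mathcal N(0,r_N^2\mathbf R_N)$.*

**Remark 1.** *The first term of (8) is the asymptotic MSE matrix of [3], and the second is the analogue of the correction in [11], [12]. The sufficiency of (7) is in line with [7]. Its necessity, and the behavior when it fails, come from Theorem 1.*

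## 4. LOCAL MINIMAX RATE

In this section, we show that the loss of rate caused by heavy tails or small bandwidths is shared by all estimators. Write $\langle x\rangle\triangleq1+\|x\|$.

**(A4)** $I$ is bounded, $g$ is bounded with unbounded support, and $\inf_I\operatorname{tr}\mathbf D_h>0$. For some $q>0$, $1+\|\nabla\log f(x;\theta)\|\asymp\langle x\rangle^q$ uniformly on $\Theta$, and $K(x)\lesssim\langle x\rangle^{-p-q-1}$.

For $j\in\mathbb Z^p$, let $Q_j\triangleq h(j+[0,1)^p)$, $\pi_j\triangleq G(Q_j)$ and $b_j\triangleq\langle hj\rangle^q$. Let $w_j\triangleq\min(1,b_j/T)$, where $T\ge1$ is the smallest number for which $N^2\sum_j\pi_j^2w_j^2\le1$. Define

$$\rho_N\triangleq h^{-p}\sum_j\pi_j^2b_jw_j,\qquad\Delta_N\triangleq N^{-1/2}+\rho_N.\tag{9}$$

Let $\mathcal G_\delta$ consist of the distributions $G'$ whose densities satisfy $|g'-g|\le\delta g$.

**Theorem 2** (Rate optimality)**.** *Assume (A1)–(A4), and fix a sufficiently small $\delta>0$.*

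*(a) If $N^2h^p\to\infty$, then*

$$\lim_{L\to\infty}\limsup_{N\to\infty}\sup_{G'\in\mathcal G_\delta}\mathbb P_{G'}\big(\|\hat\theta_h-\theta_h^*(G')\|>L\Delta_N\big)=0.$$

*(b) There is $\kappa_1>0$ such that, for all large $N$, all $h\in I$ and every estimator $\tilde\theta$,*

$$\sup_{G'\in\mathcal G_\delta}\mathbb P_{G'}\big(\|\tilde\theta-\theta_h^*(G')\|\ge\kappa_1\Delta_N\big)\ge\kappa_1.$$

*(c) $\rho_N\gtrsim\min\{1,(N^2h^p)^{-1/2}\}$. Hence no estimator of $\theta_h^*$ is uniformly consistent on $\mathcal G_\delta$ unless $N^2h^p\to\infty$.*

## 5. EXAMPLE

In this section, we take the standard Gaussian kernel and the GMM of [3],

$$F_\theta=\tfrac12\mathcal N(0,\sigma^2\mathbf I)+\tfrac12\mathcal N(\eta,\sigma^2\mathbf I),\qquad\theta=(\eta,\sigma^2).$$

Here $\Theta\subset\mathbb R^p\times(0,\infty)$ is compact and convex with interior point $\theta_0$, and $I=(0,\bar h]$. Let $G=(1-\epsilon)F_{\theta_0}+\epsilon Q$, where $Q$ is the standard $p$-variate Student law with $\alpha>0$ degrees of freedom. If $p=1$, we require $\alpha>2/3$. Put

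$$\beta\triangleq\alpha+p/2,\qquad n\triangleq Mh^p.$$

**Corollary 3** (Student contamination)**.** *For every sufficiently small $\epsilon>0$, (A1)–(A4) hold. If $n\to\infty$, then*

$$\rho_N\asymp\begin{cases}n^{-1/2},&\beta>2,\\ (n^{-1}\log n)^{1/2},&\beta=2,\\ n^{1/\beta-1},&\beta<2.\end{cases}\tag{10}$$

*If also $\beta<2$ and $r_N=\min(\sqrt N,n^{1-1/\beta})$, then*

$$r_N(\hat\theta_h-\theta_h^*)\simeq-r_N\mathbf C_h^{-1}\big(N^{-1/2}\mathbf Z+n^{1/\beta-1}\varsigma_h\Lambda\,\mathbf e_m\big).\tag{11}$$

*Here $\mathbf e_m$ is the last coordinate vector and $\varsigma_h\asymp1$ is given in (19). The variable $\Lambda$ is independent of $\mathbf Z$ and is centered stable with Lévy measure $\beta t^{-1-\beta}dt$ on $(0,\infty)$.*

**Remark 2.** *For fixed $h$, (4) therefore holds exactly when $\beta>4/3$. If $p\ge3$, this includes every $\alpha>0$, although the score has infinite mean for $\alpha\le2$. If $p=2$ and $\alpha<1/3$, the limit is stable and the optimal rate is $N^{-2\alpha/(1+\alpha)}$. For Cauchy contamination with $p=1$, the Gaussian term dominates when $h\gg N^{-1/2}$, and the $3/2$-stable term dominates when $N^{-2}\ll h\ll N^{-1/2}$.*

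## 6. CONCLUSION

Under (A1)–(A3) and $N^2h^p\to\infty$, the dependent pairs in the M$\mathcal K$DE objective can be replaced by independent pairs and a Gaussian vector. This identifies exactly when the known normality theorem holds and describes the error otherwise. Under (A4), the estimator attains the local minimax rate. These results concern $\theta_h^*$ and deterministic bandwidths. The bias relative to a nominal parameter and the data-driven bandwidth rule of [3] are not analyzed here.

## 7. APPENDIX

### 7.1. Linearization

Put $\mathbf H(x,y)\triangleq\boldsymbol\xi(x,y)-\{\mathbf z(x)+\mathbf z(y)\}/2$. Since $\mathbb E\boldsymbol\xi=\nabla J_h(\theta_h^*)=0$ and $\mathbb E\mathbf z=0$, we have $\mathbb E\mathbf H=0$ and $2\mathbb E\mathbf H(x,Y)=\mathbf v(x)$. We use Hoeffding's bound [6] for symmetric kernels:

$$\operatorname{Var}U_N[A]\le4N^{-1}\mathbb E(\mathbb E[A|X])^2+M^{-1}\mathbb EA^2.\tag{12}$$

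**Lemma 1.** *Under the assumptions of Theorem 1, $\hat\theta_h-\theta_h^*=o_P(1)$ and, with probability tending to one,*

$$\hat\theta_h-\theta_h^*=-(\mathbf C_h+o_P(1))^{-1}\big(U_N[\mathbf H]+o_P(N^{-1/2})\big).$$

*Moreover, $\mathbf C_h^{-1}$ is bounded, and the Hessians $\nabla^2J_h$ are uniformly bounded and equicontinuous.*

*Proof.* We first show that, uniformly in $x$ and $\theta$,

$$\mu_h\gtrsim(1+h)^{-p},\quad u(\theta)\gtrsim(1+h)^{-p},\quad\|\nabla^lf_h(x;\theta)\|\lesssim(1+h)^{-p},\quad l=0,1,2.\tag{13}$$

A fixed ball of positive probability meets $O((1+1/h)^p)$ of the cubes $Q_j$. By Cauchy–Schwarz, $\sum\pi_j^2\gtrsim h^p(1+h)^{-p}$. Since $K_h(x-y)\gtrsim h^{-p}$ within a cube, the first bound follows. The function $r\mapsto\mathbb E\min\{1,\min_\Theta f(X+r;\theta)\}$ is continuous and positive, so $u\gtrsim\int_{\|r\|\le1}K_h(r)dr$. This gives the second bound. The third follows from (A1). In particular, $\mathbf z$ and $\nabla\log u$ are bounded, and $k\lesssim(1+1/h)^p=o(N^2)$.

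Let $B(x,y)=k(x,y)\{b(x)+b(y)\}$. By (A3),

$$\mathbb E[B;\,b(X)+b(Y)>2L]\le2\mathbb E[\mathcal A_hb;\,b>L]\to0$$

as $L\to\infty$, uniformly in $h$. Therefore

$$\mathbb E[B;\,B>\tau N^2]\to0\quad\text{for every }\tau>0.\tag{14}$$

Let $A$ be a symmetric kernel with $|A|\lesssim B$, and restrict it to the set where $B\le\tau N^2$, $\mathcal A_hb(x)\le L$ and $\mathcal A_hb(y)\le L$. By (12), the restricted $U$-statistic has variance $O(L^2/N+\tau)$. By (14) and (A3), the mean absolute value of the remainder vanishes as $N\to\infty$ and then $L\to\infty$. Since $\tau$ is arbitrary, $U_N[A]-\mathbb EA=o_P(1)$. Together with (13), this shows that $\hat J_h-J_h$ and its first two derivatives are $o_P(1)$ at each $\theta$.

For uniformity, let $\omega_\tau(x)$ be the largest oscillation of $(\ell,\nabla\ell,\nabla^2\ell)$ between parameters at distance at most $\tau$. Then $\omega_\tau\lesssim b$ and $\omega_\tau\to0$ pointwise as $\tau\to0$. For every $t>0$,

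$$\mathbb E\psi\omega_\tau\lesssim t+\mathbb E[\mathcal A_hb;\,\omega_\tau>t],$$

so $\sup_h\mathbb E\psi\omega_\tau\to0$.

The corresponding oscillation $\Omega_\tau$ of $(f,\nabla f,\nabla^2f)$ tends to zero in $L^1(\mathbb R^p)$. The quantity $(1+h)^p\mathbb E(K_h*\Omega_\tau)$ is $O(\|\Omega_\tau\|_1)$ for $h$ bounded away from zero. If $\inf I=0$, then for $h\le1$ it is $O(L\|\Omega_\tau\|_1+\int(g-L)_+)$ for every $L>0$. Thus it also vanishes uniformly in $h$.

These bounds give equicontinuity. With a finite cover of $\Theta$ and Markov's inequality, they also give uniform convergence in probability of $\hat J_h-J_h$ and its Hessian to zero. Now (A2) yields consistency and $\mathbf C_h\preceq-2\kappa\mathbf I$. Finally,

$$\nabla\hat J_h(\theta_h^*)=\frac{U_N[\boldsymbol\xi]}{U_N[k]}-\frac{P_N\mathbf z}{P_N(f_h/u)}=\frac{U_N[\mathbf H]+o_P(N^{-1/2})}{1+o_P(1)},\tag{15}$$

because both denominators tend to one and $P_N\mathbf z=O_P(N^{-1/2})$. Expanding $\nabla\hat J_h(\hat\theta_h)=0$ around $\theta_h^*$ completes the proof. ∎

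We shall also use the following *stability property*. If the gradient and Hessian of $J_h$ are perturbed uniformly by at most a small $\tau$, then the maximizer moves by $O(\tau)$ and (A2) persists with a smaller constant. Indeed, by equicontinuity the perturbed function is uniformly strongly concave on a fixed ball around $\theta_h^*$. Its value at $\theta_h^*$ exceeds that at any $\theta$ by at least $\kappa\|\theta-\theta_h^*\|^2-\tau\|\theta-\theta_h^*\|$, which locates the maximizer and handles the complement of the ball.

### 7.2. Replacement by independent pairs

The next lemma is the key step. The use of conditional characteristic functions is classical [15]. Here they fluctuate by only $o(1/N)$, so they can be replaced by their means one at a time.

**Lemma 2.** *Let $W=W_N$ be real symmetric kernels with $\mathbb EW=0$. Put $\lambda(t)=\min(|t|,t^2)$ and*

$$a(x)=\mathbb E|W(x,Y)|,\qquad a^\circ(x)=\mathbb E\lambda(W(x,Y)),\qquad\gamma(x)=(N-1)\mathbb EW(x,Y).$$

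*If $N^3a^2$ is uniformly integrable and $N^3\mathbb E(a^\circ)^2\to0$, then*

$$\mathbb E\exp\Big(\mathrm i\sum_{i<j}W(X_i,X_j)\Big)-e^{-N\mathbb E\gamma^2/2}\,(\mathbb Ee^{\mathrm iW})^M\to0.$$

*Proof.* Let $\tilde W=W-\{\gamma(x)+\gamma(y)\}/(N-1)$ and $\tilde a=a+\mathbb Ea$. Then $\mathbb E\tilde W(x,Y)=0$, $\mathbb E|\tilde W(x,Y)|\le2\tilde a(x)$ and $|\gamma|\le N\tilde a$. Also, $N^3\tilde a^2$ is uniformly integrable.

Put $d=e^{\mathrm i\tilde W}-1$ and $\bar d(x)=\mathbb Ed(x,Y)$. The inequalities $|e^{\mathrm it}-1-\mathrm it|\le2\lambda(t)$ and $\lambda(s+t)\le4\lambda(s)+4\lambda(t)$ give $|\bar d|\lesssim a^\circ+\lambda(a)+\mathbb Ea^2$. Since $a\to0$ in probability, the hypotheses imply

$$\mathbb E|\bar d|^2=o(N^{-3}).\tag{16}$$

Write the sum in the lemma as $\sum_jR_j(X_j)$, where $R_j(y)=\gamma(y)+\sum_{i<j}\tilde W(X_i,y)$. Let $\varphi_j=\int e^{\mathrm iR_j}dG$. Let $R_{ji}$ and $\varphi_{ji}$ be the same objects with the term involving $X_i$ deleted. The Efron–Stein inequality [16, Th. 3.1] gives $\operatorname{Var}\varphi_j\le\sum_{i<j}\mathbb E|\varphi_j-\varphi_{ji}|^2$, and

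$$\varphi_j-\varphi_{ji}=\bar d(X_i)+\int d(X_i,y)\big(e^{\mathrm iR_{ji}(y)}-1\big)\,G(\mathrm dy).$$

With $\nu=\min(1,N\tilde a)$, we have $\mathbb E|e^{\mathrm iR_{ji}(y)}-1|^2\le6\nu(y)$. By Cauchy–Schwarz and the independence of $X_i$ and $R_{ji}$, the integral has second moment at most

$$12\,\mathbb E[\tilde a(X)|\tilde W(X,Y)|\nu(Y)]\le48\,\mathbb E[\tilde a^2\nu]=o(N^{-3}).$$

The inequality uses $\tilde a(x)\nu(y)\le\tilde a(x)\nu(x)+\tilde a(y)\nu(y)$. The last step uses uniform integrability and $\nu\to0$ in probability. With (16), we obtain $\max_j\operatorname{Var}\varphi_j=o(N^{-2})$.

Let $\Phi_j=\mathbb E\exp(\mathrm i\sum_{l\le j}R_l(X_l))$. Conditioning on $X_1,\dots,X_{j-1}$ gives $|\Phi_j-\Phi_{j-1}\mathbb E\varphi_j|\le(\operatorname{Var}\varphi_j)^{1/2}$. Hence $\Phi_N=\prod_j\mathbb E\varphi_j+o(1)$.

For $|1+t|\le1$ we have $|(1+t)^l-1-lt|\le l^2|t|^2$. Thus, uniformly in $j$,

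$$\begin{aligned}\mathbb E\varphi_j&=\mathbb E[e^{\mathrm i\gamma}(1+\bar d)^{j-1}]\\&=\mathbb Ee^{\mathrm i\gamma}+(j-1)\mathbb E\bar d+O(N\mathbb E|\gamma\bar d|+N^2\mathbb E|\bar d|^2)=1+t_j+o(1/N),\end{aligned}$$

where $t_j=-\mathbb E\gamma^2/2+(j-1)\mathbb E\bar d$. Here we used (16), $\mathbb E\gamma=0$ and the uniform integrability of $N\gamma^2$.

Since $\operatorname{Re}t_j\le0$ and $|t_j|^2=o(1/N)$, we get $\mathbb E\varphi_j=e^{t_j}+o(1/N)$. All factors lie in the unit disc, so

$$\Phi_N=e^{-N\mathbb E\gamma^2/2+M\mathbb E\bar d}+o(1)=e^{-N\mathbb E\gamma^2/2}(\mathbb Ee^{\mathrm i\tilde W})^M+o(1),$$

where the last step uses $M|\mathbb E\bar d|^2\to0$. Finally, the sums of $W$ and of $\tilde W$ over $M$ independent pairs differ by a centered variable of variance $2M\mathbb E\gamma^2/(N-1)^2\to0$. ∎

### 7.3. Proof of Theorem 1

We need one standard fact. If $\mathbf y_N\to0$ in probability and the sums of $M$ independent copies of $\mathbf y_N$ are tight, then

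$$M\,\mathbb P(\|\mathbf y_N\|>\tau)=O(1)\quad\text{for every }\tau>0.\tag{17}$$

Indeed, tightness gives $M\mathbb E[1-\cos t^T(\mathbf y_N-\mathbf y_N')]=O(1)$ uniformly for $t$ in a small ball, where $\mathbf y_N'$ is an independent copy. Averaging over that ball gives (17) for $\mathbf y_N-\mathbf y_N'$. The claim follows because $\mathbb P(\|\mathbf y_N'\|\le\tau/2)\to1$.

Replacing $\boldsymbol\xi$ by $\mathbf H$ in (5) changes $\mathbf S_N$ by $O_P(1/N)$, so we make this replacement. By Lemma 1, it suffices to compare $r_NU_N[\mathbf H]$ with $r_N\mathbf S_N$.

Fix $t\in\mathbb R^m$ and take $W=r_Nt^T\mathbf H/M$. Then

$$N\mathbb E\gamma^2=\frac{r_N^2}{N}\,t^T\mathbf D_ht,\qquad N^3a^2\lesssim\frac{r_N^2}{N}(1+\mathcal A_hs_h)^2.$$

So the first hypothesis of Lemma 2 holds, and its conclusion compares the two required characteristic functions.

If $r_N=o(\sqrt N)$, the second hypothesis holds because $a^\circ\le a$. For such sequences, therefore, $r_NU_N[\mathbf H]=o_P(1)$ if and only if $r_N\mathbf S_N=o_P(1)$. A sequence is tight exactly when its product with every positive null sequence is $o_P(1)$. This proves the tightness equivalence for all $r_N=O(\sqrt N)$.

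Now assume tightness. It suffices to show that the difference of the characteristic functions tends to zero. After passing to subsequences, only the case $r_N\asymp\sqrt N$ remains. By (17), $N^2\mathbb P(\|\mathbf H\|>\tau N^{3/2})=O(1)$. For every $\tau'>0$,

$$\mathbb E[\|\mathbf H\|;\|\mathbf H\|>\tau N^{3/2}]\le\tau'N^2\mathbb P(\|\mathbf H\|>\tau N^{3/2})+\mathbb E[\|\mathbf H\|;\|\mathbf H\|>\tau'N^2].$$

Since $\|\mathbf H\|\lesssim B+1$, (14) shows that the left side tends to zero for each $\tau>0$. Consequently,

$$N^{3/2}\mathbb Ea^\circ\lesssim\mathbb E\big[\|\mathbf H\|\min(1,N^{-3/2}\|\mathbf H\|)\big]\to0.$$

As $N^3(a^\circ)^2\le N^3a^2$ is uniformly integrable, its mean tends to zero, and Lemma 2 applies. ∎

### 7.4. Proofs of Corollaries 1 and 2

*Corollary 1.* Let $t_N=M/\sqrt N\asymp N^{3/2}$ and $\mathbf V_N=t_N^{-1}\sum_j\boldsymbol\xi_j$, so that $\sqrt N\mathbf S_N=\mathbf Z+\mathbf V_N$. Truncation gives

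$$\mathbb E\|\mathbf V_N\|\le2\sqrt N\,\mathbb E[\|\boldsymbol\xi\|;\|\boldsymbol\xi\|>t_N]+\big(NM^{-1}\mathbb E[\|\boldsymbol\xi\|^2;\|\boldsymbol\xi\|\le t_N]\big)^{1/2}.$$

Under (7), the two expectations are $o(t_N^{-1/3})$ and $o(t_N^{2/3})$. Hence $\mathbf V_N=o_P(1)$, and (4) follows from Theorem 1. The same argument with $O$ in place of $o$ gives tightness.

Conversely, tightness and (17) give $M\mathbb P(\|\boldsymbol\xi\|>t_N)=O(1)$. If the estimator has a Gaussian limit, so does $\mathbf Z+\mathbf V_N$. Dividing characteristic functions shows that $\mathbf V_N$ has a possibly degenerate Gaussian limit. For a null array whose row sums have such a limit, the sum of the probabilities of exceeding any fixed level tends to zero [17, Th. 5.15]. Applied to each coordinate, this gives $M\mathbb P(\|\boldsymbol\xi\|>t_N)\to0$. Both converses follow, since $M\asymp t_N^{4/3}$ and $t_{N+1}/t_N\to1$. ∎

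*Corollary 2.* Boundedness of $g$ and (13) give $\psi\lesssim1$. By symmetry and Cauchy–Schwarz, $\mathcal A_h$ is then uniformly bounded on $L^2(G)$ and on $L^\infty$. Splitting $b=\min(b,L)+(b-L)_+$ proves (A3).

Next, $k\lesssim(1+1/h)^p\lesssim M/r_N^2$. Hence $r_N^2M^{-1}\mathbb E\|\boldsymbol\xi\|^2\lesssim\mathbb Eb^2$. Likewise, for some $\kappa'>0$ and every $\tau>0$,

$$r_N^2M^{-1}\mathbb E[\|\boldsymbol\xi\|^2;\|\boldsymbol\xi\|>\tau M/r_N]\lesssim\mathbb E[b^2;\,b>\kappa'\tau r_N]\to0.$$

Lindeberg's theorem, applied along subsequences with convergent covariance, and Theorem 1 complete the proof. ∎

### 7.5. Proof of Theorem 2

Under (A4), $\mu_h\asymp1$ and $\sum\pi_j^2\asymp h^p$.

*Part (c).* Since $w_j\ge1/T$, we have $\rho_N\gtrsim1/T$, which settles the case $T=1$. If $T>1$, the constraint defining $T$ is an equality, and $Tw_j\le b_j$ gives

$$\rho_N\ge T/(N^2h^p).\tag{18}$$

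Multiplying the two bounds proves the inequality. The statement on consistency then follows from (b).

*Part (a).* Replacing $G$ by $G'\in\mathcal G_\delta$ changes the gradient and Hessian of $J_h$ by $O(\delta)$, by (13) and (A3). The stability property gives (A2) uniformly on $\mathcal G_\delta$. Condition (A3) is also uniform, since the densities are comparable and $s_h\asymp\langle x\rangle^q$ for every $G'$. The bounds in Section 7.1 change only by constant factors, so Lemma 1 holds along every sequence $G_N\in\mathcal G_\delta$. It remains to bound $U_N[\boldsymbol\xi]$, with $\boldsymbol\xi$ and expectations now defined under $G_N$.

For $x\in Q_i$ and $y\in Q_j$, (A4) and $\max(b_i,b_j)\lesssim\langle i-j\rangle^q\min(b_i,b_j)$ give

$$\|\boldsymbol\xi(x,y)\|\lesssim h^{-p}\langle i-j\rangle^{-p-1}\min(b_i,b_j).$$

Let $\boldsymbol\xi'$ be the restriction of $\boldsymbol\xi$ to $\{\min(b_i,b_j)\le T\}$, and let $\boldsymbol\xi''=\boldsymbol\xi-\boldsymbol\xi'$. Using $2\pi_i\pi_j\le\pi_i^2+\pi_j^2$,

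$$\mathbb E\|\boldsymbol\xi''\|\lesssim h^{-p}\sum_{b_j>T}\pi_j^2b_j\le\rho_N,\qquad\mathbb E\|\boldsymbol\xi'\|^2\lesssim h^{-2p}T^2\sum_j\pi_j^2w_j^2\le N^2\rho_N^2.$$

The last step uses (18), which applies because $N^2h^p\to\infty$ forces $T>1$ eventually. By (12) and (A3), $\mathbb E\|U_N[\boldsymbol\xi]\|\lesssim\Delta_N$. Since $G_N$ was arbitrary, (a) follows.

*Part (b).* All quantities are again defined under $G$. For $\mathbb E\phi=0$ and $|\phi|\le\delta$, let $G_\phi$ have density $(1+\phi)g$. As in (15), the gradient of its population objective at $\theta_h^*(G)$ is

$$\Psi(\phi)=\frac{\mathbb E[(\mathbf v+\mathbf z)\phi]+\mathbb E[\boldsymbol\xi\,\phi(X)\phi(Y)]}{\lambda_1}-\frac{\mathbb E[\mathbf z\phi]}{\lambda_2},$$

where $\lambda_1,\lambda_2=1+O(\|\phi\|_\infty)$. The Hessians are bounded, so $\|\theta_h^*(G_\phi)-\theta_h^*(G)\|\gtrsim\|\Psi(\phi)\|$.

*The term $N^{-1/2}$.* The family $\|\mathbf v\|^2$ is uniformly integrable and $\operatorname{tr}\mathbf D_h\gtrsim1$. Hence, for a fixed $L$, some coordinate satisfies $\mathbb E[v_l^2;|v_l|\le L]\gtrsim1$. Let $\phi$ be $\tau N^{-1/2}$ times the centered version of $v_l\mathbb 1\{|v_l|\le L\}$, for a small fixed $\tau$. Then $\Psi(\phi)=\mathbb E[\mathbf v\phi]+O(1/N)$ has norm $\gtrsim N^{-1/2}$. Also $\chi^2(G_\phi^N\|G^N)\le e^{\tau^2L^2}-1$. The two-point testing argument gives the lower bound $N^{-1/2}$. We may therefore assume $\rho_N\ge L_0N^{-1/2}$, with $L_0$ a large constant chosen below.

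*Choice of cubes.* Choose a fixed radius so that $\|\mathbf c\|\gtrsim b_j$ on $Q_j$ whenever $\|hj\|$ exceeds it, and call these cubes far. The other cubes contribute $O(1/T)$ to $\rho_N$. The far cubes contribute $\gtrsim1/T$, because $O(h^{-p})$ of them cover a fixed ball of positive probability. Thus they carry a fixed fraction of $\rho_N$.

Apply the pigeonhole principle to the $2m$ signed coordinate vectors, first within each far cube and then across cubes. We obtain a unit vector $\mathbf e$, a finite index set $\mathcal J$ and sets $A_j\subseteq Q_j$ such that

$$\mathbf e^T\mathbf c\gtrsim b_j\text{ on }A_j,\qquad G(A_j)\ge\frac{\pi_j}{2m},\qquad h^{-p}\sum_{j\in\mathcal J}\pi_j^2b_jw_j\gtrsim\rho_N.$$

Following the random perturbation idea of [13], take independent uniform signs $\omega_j$ and a small fixed $\tau\le\delta/2$. Put

$$\zeta_\omega=\sum_{j\in\mathcal J}\omega_j\sqrt{w_j}\,\mathbb 1_{A_j},\qquad\phi_\omega=\tau(\zeta_\omega-\mathbb E\zeta_\omega).$$

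*Separation.* Since $w_j\pi_j\le1/N$, every $y\in L^2(G)$ satisfies

$$\mathbb E_\omega(\mathbb E[y\zeta_\omega])^2=\sum_jw_j(\mathbb E[y\mathbb 1_{A_j}])^2\le\mathbb Ey^2/N.$$

It follows that $\lambda_1\mathbf e^T\Psi(\phi_\omega)=\tau^2V_\omega+E_\omega$, where $\mathbb E_\omega E_\omega^2\lesssim1/N$ and $V_\omega=\mathbb E[\mathbf e^T\boldsymbol\xi\,\zeta_\omega(X)\zeta_\omega(Y)]$. As $k\gtrsim h^{-p}$ within a cube,

$$\mathbb E_\omega V_\omega=\sum_jw_j\mathbb E[\mathbf e^T\boldsymbol\xi;\,X,Y\in A_j]\gtrsim\rho_N.$$

The variable $V_\omega$ is a polynomial of degree two in the signs, so Bonami's lemma [18, Ch. 9] gives $\mathbb E_\omega V_\omega^4\le81(\mathbb E_\omega V_\omega^2)^2$. By the Paley–Zygmund inequality, $|V_\omega|\ge\frac12\mathbb E_\omega V_\omega$ with probability at least $1/144$. For $L_0$ large, depending on $\tau$, Chebyshev's inequality controls $E_\omega$. Hence, for some $\kappa_2>0$ and with probability at least $1/288$,

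$$\|\theta_h^*(G_{\phi_\omega})-\theta_h^*(G)\|\ge2\kappa_2\rho_N.$$

*Indistinguishability.* Let $\Gamma$ be the covariance matrix of $(\sqrt{w_j}\mathbb 1_{A_j}(X))_j$. Then $0\preceq\Gamma\preceq\operatorname{diag}(w_j\pi_j)$, so $N^2\operatorname{tr}\Gamma^2\le1$. For the mixture $\bar P=\mathbb E_\omega G_{\phi_\omega}^N$,

$$\begin{aligned}1+\chi^2(\bar P\|G^N)&=\mathbb E_{\omega,\omega'}(1+\tau^2\omega^T\Gamma\omega')^N\le\mathbb E_{\omega,\omega'}e^{N\tau^2\omega^T\Gamma\omega'}\\&\le\det(\mathbf I-N^2\tau^4\Gamma^2)^{-1/2}\le(1-\tau^4)^{-1/2}.\end{aligned}$$

The determinant arises on replacing both sign vectors by Gaussian vectors, using $\cosh t\le e^{t^2/2}$. Fix $\tau$ so that the total variation distance is at most $1/576$.

Consider the event $\|\tilde\theta-\theta_h^*(G)\|<\kappa_2\rho_N$. If its complement has $G^N$-probability at least $1/1152$, we are done. Otherwise, under the mixture, this event and the separation occur together with probability at least $1/288-1/576-1/1152=1/1152$. In that case $\tilde\theta$ misses $\theta_h^*(G_{\phi_\omega})$ by at least $\kappa_2\rho_N$. Some $\omega$ therefore has error probability at least $1/1152$. ∎

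### 7.6. Proof of Corollary 3

*Conditions.* Condition (A1) is immediate. Uniformly on $\Theta$,

$$\nabla\log f(x;\theta)=\|x\|^2\mathbf e_m/(2\sigma^4)+O(\langle x\rangle).$$

The two component scores differ by $O(\langle x\rangle)$, so the Hessian is $O(\langle x\rangle^2)$. Thus $q=2$ and $b\lesssim\langle x\rangle^2$. Since $g\asymp\langle x\rangle^{-p-\alpha}$ and $K$ is Gaussian, $\mathcal A_hb\lesssim\langle x\rangle^{2-p-\alpha}$. This bound lies in $L^2(G)$ because $2p+3\alpha>4$, which proves (A3).

At $\epsilon=0$, $\psi$ is proportional to a GMM density with component variance $\sigma_0^2+h^2$. So $J_h$ and its derivatives extend continuously to $h\in[0,\bar h]$. The difference $J_h(\theta_0)-J_h(\theta)$ is the Kullback–Leibler divergence between the normalized versions of $\psi f(\cdot;\theta_0)$ and $\psi f(\cdot;\theta)$. Also, $-\mathbf C_h$ is the covariance of the score under the first of these. The map from $\theta$ to the first two moments is injective with injective derivative. Hence the maximizer is unique and this covariance is nonsingular, and compactness gives (A2).

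Still at $\epsilon=0$, we have $\mathbf z(x)=\mathbb E[k(x,Y)\mathbf c(Y)]$. So $\mathbf v=\psi\mathbf c$ and $\mathbb E[\|\mathbf v\|^2;\|X\|\le1]\gtrsim1$.

The numerators and denominators in the derivatives of (1) are polynomials in $\epsilon$. Their coefficients are uniformly bounded because $\beta>1$. Thus these derivatives change by $O(\epsilon)$, and the stability property gives (A2) for small $\epsilon$. On the unit ball $\mathbf v$ also changes by $O(\epsilon)$, which completes (A4).

*Rates.* We have $\sum_{b_j>t}\pi_j^2\asymp h^pt^{-\beta}$ for $t\ge1$. In the cases $\beta>2$, $\beta=2$ and $\beta<2$, respectively, integrating this tail gives

$$h^{-p}\sum_j\pi_j^2w_j^2\asymp T^{-2},\ T^{-2}\log T,\ T^{-\beta};\qquad\rho_N\asymp T^{-1},\ T^{-1}\log T,\ T^{1-\beta}.$$

The first quantity is of order $1/n$ by the definition of $T$. This proves (10).

*Stable limit.* Let $\beta<2$ and $\mathbf y=n^{-1/\beta}h^p\boldsymbol\xi$. Then $n^{1-1/\beta}M^{-1}\sum_j\boldsymbol\xi_j$ is a sum of $M$ independent copies of $\mathbf y$. Let $\sigma_h^2$ be the last coordinate of $\theta_h^*$, and pass to a subsequence with $\mu_h\to\mu$ and $\sigma_h\to\sigma$. Let $g_\infty=\lim_{\|x\|\to\infty}\|x\|^{p+\alpha}g(x)$.

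Fix $\omega\in\mathbb R^m$ and put $\Upsilon(y)=e^{\mathrm i\omega^Ty}-1-\mathrm i\omega^Ty$. Substituting $X=n^{1/(2\beta)}x$ and $Y=X-ht$ gives

$$M\,\mathbb E\Upsilon(\mathbf y)\to g_\infty^2\iint\Upsilon\Big(\frac{K(t)\|x\|^2}{2\mu\sigma^4}\mathbf e_m\Big)\|x\|^{-2p-2\alpha}\,dx\,dt.$$

To justify the limit, let $r=n^{-1/(2\beta)}+\|x\|$. The integrand is bounded by a constant times

$$K(t)\langle t\rangle^{2+p+\alpha}\min(r^2,r^4)\,r^{-2p-2\alpha}.$$

The factor involving $r$ is at most $1+\|x\|^{4-2p-2\alpha}$ for $\|x\|\le1$, and at most $\|x\|^{2-2p-2\alpha}$ otherwise. These bounds are integrable because $1<\beta<2$, so dominated convergence applies.

Since $\mathbb E\mathbf y=0$, the characteristic function of the sum is $(1+\mathbb E\Upsilon(\mathbf y))^M$. Its limit is therefore that of a centered infinitely divisible law along $\mathbf e_m$. In polar coordinates, the Lévy measure of $(y,\infty)$ equals $\lim(\varsigma_h/y)^\beta$, where

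$$\varsigma_h=\frac1{2\mu_h\sigma_h^4}\Big(\frac{g_\infty^2\,|\mathbb S^{p-1}|}{2\beta}\int K^\beta\Big)^{1/\beta}\tag{19}$$

and $|\mathbb S^{p-1}|$ is the surface measure of the unit sphere. Theorem 1 now gives (11). ∎
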